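# The Worst-Case Error Exponent of Quantized Expansions in Well-Spread Frames of $\mathbb R^N$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Goyal, Vetterli, and Thao conjectured that consistent reconstruction from a quantized frame expansion of redundancy $r$ has $O(1/r^2)$ mean-squared error (MSE) under very general conditions. We study this question in fixed dimension $N$, with fixed step size and no dither, for all unit-norm frames whose covering radius on the sphere has the smallest possible order. The source has a bounded density, supported in a closed spherical shell beyond the first positive quantizer threshold. For every such frame, the squared error is $O(1/r^2)$ in probability. The MSE is $O(r^{-(N+1)/(N-1)})$ for $N\ge5$, and the same bound holds for $N=3,4$ with an extra factor $r^\eta$, for any $\eta>0$. If the density is also bounded below on some ball, the exponent is sharp for every $N\ge3$, even for tight frames and optimal reconstruction. For this class of frames, the conjectured exponent is thus correct in dimension three and false in every higher dimension.**

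***Index Terms*—Consistent reconstruction, covering radius, decoupling, frames, MSE bounds, quantization, spherical means.**

## I. Introduction

Redundancy can compensate for coarse quantization, but the extent to which it does so depends on the geometry of the measurements. Suppose that $x\in\mathbb R^N$ is multiplied by an $M\times N$ matrix $F$ and that each component of $Fx$ is rounded. An estimate of $x$ is *consistent* if it would have produced the same rounded values. How fast does its error decrease with the redundancy $r=M/N$? Is it enough that the rows of $F$ be evenly spread?

Goyal, Vetterli, and Thao [1] proved an MSE lower bound of order $1/r^2$. Building on [2], they obtained a matching squared-error bound for Fourier frames and a fixed signal of sufficiently large norm. They conjectured that $O(1/r^2)$ MSE holds for all frames subject to an unspecified nondegeneracy condition. Their evidence included simulations with maximally separated points on the sphere for $N=3,4,5$, and they proposed tight frames as a case to settle.

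Cvetković [3] subsequently gave sufficient conditions for $1/r^2$ accuracy. Most other progress has used randomness in the measurements. For random frames and independent uniform noise, which models dither, the rate is attained by a recursive algorithm [4], [5] and, as Powell and Whitehouse showed [6], by every consistent estimate. Jacques [7] proved a bound uniform in the signal, with a logarithmic loss, for dithered Gaussian frames. The arguments of [4]–[7] rest on independence between measurements, which is absent for a fixed frame without dither. In that setting the error of linear reconstruction need not even tend to zero [8].

This paper determines the worst-case MSE exponent over all well-spread deterministic frames, for the sources described in Section II. Section III shows that it equals $(N+1)/(N-1)$ for $N\ge3$, although the $1/r^2$ law survives in probability. To our knowledge, both the upper bound and the matching construction are new.

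The upper bound comes from the observation that a large error forces a thin shell on the sphere to contain no frame vector. Such shells are counted with estimates for the wave equation, an approach to unions of circles that goes back to Wolff [9]. We use the decoupling theorem of Bourgain and Demeter [10] and the wave envelope estimate of Guth, Wang, and Zhang [11]. To remove the small power loss when $N\ge5$, we adapt a weak orthogonality argument of Heo, Nazarov, and Seeger [12].

Throughout, $n=N-1$. The letters $c,C$ denote positive constants, and $A\lesssim B$ means $A\le CB$. Constants may depend on the dimension, the quantizer, the source, and fixed parameters such as $\kappa$ and $\eta$ below. They never depend on $M$ or on the particular frame.

## II. Quantized Expansions in Well-Spread Frames

### A. Frames

*1) Definitions:* Let $\Phi=\{\varphi_k\}_{k=1}^M$ be a frame of unit vectors in $\mathbb R^N$, $N\ge2$, and let $F$ have rows $\varphi_k^T$. The frame is *tight* if $F^*F=rI_N$. Its *covering radius* is
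$$h=\max_{\|v\|=1}\ \min_k\|v-\varphi_k\|.$$
Comparing areas gives $h\gtrsim M^{-1/n}$. We call $\Phi$ *$\kappa$-spread* if
$$h\le\kappa M^{-1/n}.$$
A sequence of frames is *well spread* if this holds with a fixed $\kappa$. The condition excludes the degenerate example of [1], in which redundancy is increased by repeating vectors.

*2) Examples:* For every $M$, the sphere can be partitioned into $M$ sets of equal area and diameter $O(M^{-1/n})$; see [13]. Choosing any one point from each set gives well-spread frames.

Maximally separated configurations give another example. Among the $M$-point sets with the largest minimum distance $d$, take one with the fewest pairs at distance $d$. Then $h\le d\lesssim M^{-1/n}$, since otherwise a member of a closest pair could be moved into a hole.

### B. Quantizer and Source

Let $Q$ act componentwise as a uniform quantizer of step $\Delta$, with thresholds either $\Delta(\mathbb Z+\frac12)$ or $\Delta\mathbb Z$. Let $\tau$ be the smallest positive threshold. In both cases all thresholds belong to $\tau\mathbb Z$. The largest error of a consistent estimate is
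$$W(x)=\sup\{\|x'-x\|:\ Q(Fx')=Q(Fx)\}.$$

In the ball $\|x\|<\tau$, the output is constant along open rays from the origin, whatever the frame. This ball must therefore be excluded. We assume that

**(S)** $x$ has a bounded density supported in $\mathcal B=\{x:a\le\|x\|\le b\}$, where $\tau<a<b<\infty$.

## III. Error Bounds

### A. Upper Bounds

The first result depends on the frame only through its covering radius.

*Theorem 1. Upper Bounds for Consistent Reconstruction:* Assume (S). There is $h_0>0$ such that the following hold for every unit-norm frame with covering radius $h\le h_0$.

i) For $N\ge2$, we have $W\le Ch$ on $\mathcal B$, and $P(W>\epsilon)\le Ch^{N-1}/\epsilon$ for all $\epsilon>0$.

ii) For $N=3,4$ and every $\eta>0$, $\ E[W^2]\le C_\eta h^{N+1-\eta}$.

iii) For $N\ge5$, $\ E[W^2]\le Ch^{N+1}$.

*Proof:* See Appendix I-A. □

For $\kappa$-spread frames and large $M$, part i) gives
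$$P\left(W^2>\lambda^2/r^2\right)\le C/\lambda,\qquad\lambda>0.\tag{1}$$
Thus the squared-error law proved for Fourier frames in [1, Proposition 3] holds in probability for all well-spread frames. When $N=2$, part i) also gives $O(1/r^2)$ MSE. The proof of the theorem uses only the single threshold $\tau$.

### B. Lower Bounds

Rare large cells can nevertheless dominate the MSE. They can be created by moving the frame vectors onto equally spaced parallel hyperplanes.

*Theorem 2. Lower Bound After a Small Perturbation:* Suppose that the source has a density bounded below by a positive constant on some ball. Fix $\kappa$, and let $M$ be sufficiently large and $s>0$ sufficiently small. For every $\kappa$-spread frame $\Phi$ there is a unit-norm frame $\Phi'$, with $\max_k\|\varphi_k'-\varphi_k\|\le Cs$, for which every reconstruction algorithm has
$$\mathrm{MSE}\ge cs^{N+1}.$$
If $\|F^*F/M-I_N/N\|\le s$, then $\Phi'$ can be chosen to be tight.

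*Proof:* See Appendix I-B. □

### C. The Worst-Case Exponent

*Corollary 1:* Let $N\ge3$. Assume (S), and suppose that the density is bounded below by a positive constant on some ball. Fix a sufficiently large $\kappa$. For all sufficiently large $M$:

i) Every $\kappa$-spread frame and every consistent reconstruction algorithm give
$$\mathrm{MSE}\le\begin{cases}C_\eta\, r^{-(N+1)/(N-1)+\eta},&N=3,4,\quad\eta>0,\\ C\,r^{-(N+1)/(N-1)},&N\ge5.\end{cases}$$

ii) There is a $\kappa$-spread tight frame for which every reconstruction algorithm gives
$$\mathrm{MSE}\ge c\,r^{-(N+1)/(N-1)}.$$

*Proof:* See Appendix I-C. □

For $N=3$ this establishes the exponent of [1, Conjecture 1] for all well-spread frames. For $N\ge4$ it shows that even spreading and tightness together do not imply the conjectured bound.

Asymptotically optimal separation does not imply it either. When $N\ge4$, take $s=M^{-\beta}$ in Theorem 2, with
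$$\frac1{N-1}<\beta<\frac2{N+1}.$$
Each vector moves by $o(M^{-1/n})$, so a sequence of well-spread optimal packings remains asymptotically optimal. Yet $r^2\,\mathrm{MSE}\to\infty$ for the perturbed frames.

## IV. Conclusions

For well-spread frames and sources satisfying (S), consistency gives $O(1/r^2)$ squared error in probability, without dither or randomness in the frame. If the density is also bounded below on a ball, the worst-case MSE exponent is $(N+1)/(N-1)$ for $N\ge3$, and the bounds match up to constants for $N\ge5$.

We have not removed the factor $r^\eta$ for $N=3,4$. In particular, an exact $O(1/r^2)$ MSE bound for $N=3$ is not proved here. Also, the lower bound concerns the worst frames in the class, and it does not decide the rate of any particular sequence of packings.

## Appendix I
## Proofs

Below, $|\cdot|$ denotes Euclidean length, Lebesgue measure, or total variation, according to context. The closed ball and the sphere with center $y$ and radius $t$ are $B(y,t)$ and $S(y,t)$, and $\hat\nu(\xi)=\int e^{-iu\cdot\xi}\,d\nu(u)$.

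### A. Theorem 1

The analytic part of the proof is the following estimate.

*Proposition 1. Level Sets of Waves:* Let $n\ge2$ and $1\le K\le R$, and fix $C_0\ge1$. Let $\nu$ be a compactly supported signed measure on $\mathbb R^n$ with
$$|\nu|(B(u,K))\le C_0K^n\quad\text{for all }u,\qquad|\nu|(\mathbb R^n)\le C_0R^n.\tag{2}$$
Let $m$ be smooth and supported in $1\le|\xi|\le2$, and put
$$U(y,t)=R^{-(n-1)/2}\int e^{i(y\cdot\xi+t|\xi|)}m(\xi)\hat\nu(\xi)\,d\xi,$$
$$E_\alpha=\{z\in\mathbb R^{n+1}:|z|\le C_0R,\ |U(z)|>\alpha\}.$$
Then:

i) $|E_\alpha|\lesssim\alpha^{-2}K^nR^2$.

ii) If $n=2,3$ and $K^2\le R$, then $|E_\alpha|\lesssim\alpha^{-4}K^{n+2}R^{1+\eta}$ for every $\eta>0$.

iii) If $n\ge4$, $K^2\le R$, and $\alpha\ge K^{-1/20}/C_0$, then $|E_\alpha|\lesssim\alpha^{-2}K^{n+7/4}R$.

The constants depend only on $n$, $C_0$, bounds for $m$ and its derivatives, and, in ii), $\eta$.

*Proof:* See Appendix II. □

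*1) Stereographic Coordinates:* By reflection, it suffices to treat the half shell $\mathcal B_+=\mathcal B\cap\{x_N\ge0\}$. Parametrize the unit sphere, less its south pole, by the 2-Lipschitz map
$$\varphi(u)=\frac{(2u,\,1-|u|^2)}{1+|u|^2},\qquad u\in\mathbb R^n.$$
For $x\in\mathcal B_+$, set
$$y=\frac{(x_1,\dots,x_n)}{x_N+\tau},\qquad t=\frac{\sqrt{\|x\|^2-\tau^2}}{x_N+\tau}.$$
Direct calculation gives
$$\tau-\langle x,\varphi(u)\rangle=\frac{(x_N+\tau)(|u-y|+t)}{1+|u|^2}\,\bigl(|u-y|-t\bigr).\tag{3}$$
The fraction is positive and at most a constant $C_*$.

The map $x\mapsto(y,t)$ takes $\mathcal B_+$ to a compact subset of $\mathbb R^n\times(0,\infty)$. Its inverse is smooth, because $x_N+\tau=2\tau/(1+|y|^2-t^2)$. Hence $(y,t)$ has a bounded density.

Choose a maximal $h$-separated subset of $\Phi$. It has covering radius at most $2h$. Its preimage $\mathcal U$ under $\varphi(\cdot)$ is $h/2$-separated. Let $\Omega$ be the union of the spheres $S(y,t)$ over $x\in\mathcal B_+$, which is a bounded set. For small $h$, every point within distance one of $\Omega$ is within $C_1h$ of $\mathcal U$, for a constant $C_1$.

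*Lemma 1:* There are constants $0<\ell\le1/20$ and $c_1>0$ with the following property. If $x\in\mathcal B_+$, $W(x)>\epsilon$, and $\delta=c_1\epsilon$, then there are $u_0\in S(y,t)$ and a sign $\varsigma$ such that $\mathcal U$ does not meet
$$\{u:\ |u-u_0|\le5\ell,\quad0<\varsigma(|u-y|-t)<4\delta\}.\tag{4}$$

*Proof:* Take a consistent estimate $x'=x+\lambda v$ with $\|v\|=1$ and $\lambda>\epsilon$. Let $v_\parallel$ and $v_\perp$ be the components of $v$ parallel and perpendicular to $x$. The maximum of $|\langle v,\varphi\rangle|$ over unit vectors satisfying $\langle x,\varphi\rangle=\tau$ is
$$\frac{\tau}{\|x\|}\|v_\parallel\|+\sqrt{1-\frac{\tau^2}{\|x\|^2}}\,\|v_\perp\|\ \ge\ c_0:=\min\left\{\frac\tau b,\sqrt{1-\frac{\tau^2}{a^2}}\right\}.$$
By (3), it is attained at $\varphi(u_0)$ for some $u_0\in S(y,t)$. Let $\varsigma$ be the sign of $\langle v,\varphi(u_0)\rangle$, and take $\ell=c_0/20$ and $c_1=c_0/(8C_*)$. For $u$ in (4),
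$$0<\varsigma\bigl(\tau-\langle x,\varphi(u)\rangle\bigr)<c_0\epsilon/2<\varsigma\lambda\langle v,\varphi(u)\rangle.$$
So $\tau$ lies strictly between $\langle x,\varphi(u)\rangle$ and $\langle x',\varphi(u)\rangle$. By consistency, $\varphi(u)$ is not a frame vector. □

If $\delta=C_1h$ and $h$ is small, the set (4) contains a ball of radius $C_1h$, and hence a point of $\mathcal U$. Therefore $W\le C_1h/c_1$. Markov's inequality now finishes the case $N=2$. From here on, $n\ge2$ and $\delta=c_1\epsilon\le C_1h$.

*2) Reduction to Spherical Means:* Fix a finite $\ell$-net in $\Omega$. For each of its points $u_*$, let $\mu$ put mass $h^n$ at every point of $\mathcal U\cap B(u_*,4\ell)$. Let $\phi$ be the uniform probability density on $B(0,C_1h)$, and put
$$\nu=\mu*\phi-\mu.$$
By separation, both $\mu$ and $|\nu|$ have total mass $O(1)$, and they give mass $O(\rho^n)$ to each ball of radius $\rho\ge h$. By the covering property, $\mu*\phi\ge c$ on $B(u_*,3\ell)$ when $h$ is small.

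Fix a smooth probability density $\psi$ supported in $B(0,1)$, and let $\psi_\delta=\delta^{-n}\psi(\cdot/\delta)$. Write $A(y,t)$ for the mean of $\nu*\psi_\delta$ over $S(y,t)$.

Suppose $W(x)>\epsilon$, and choose $u_*$ within $\ell$ of the point $u_0$ of Lemma 1. Then $\mu*\psi_\delta$ vanishes on $S(y,t+2\varsigma\delta)$. On the other hand, the nonnegative function $\mu*\phi*\psi_\delta$ is at least $c$ on $B(u_0,\ell)$, and this ball contains a fixed fraction of that sphere. Thus $A(y,t+2\varsigma\delta)\ge3c_2$ for a constant $c_2>0$.

There are boundedly many choices of $u_*$ and $\varsigma$. Consequently,
$$P(W>\epsilon,\ x\in\mathcal B_+)\lesssim\max_{u_*}I(\delta),\qquad I(\delta)=|\{z\in Z:A(z)\ge3c_2\}|,\tag{5}$$
where $Z$ is a fixed compact subset of $\mathbb R^n\times(0,\infty)$.

*3) Frequency Decomposition:* Choose a Schwartz function $\Lambda$ with $\hat\Lambda=1$ for $|\xi|\le1$ and $\hat\Lambda=0$ for $|\xi|\ge\sqrt2$. Let $H=Lh$ with $L\ge\max(1,C_1)$, and let $\Lambda_H=H^{-n}\Lambda(\cdot/H)$. The mean value theorem gives
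$$|\phi*\Lambda_H-\Lambda_H|(u)\lesssim L^{-1}H^{-n}(1+|u|/H)^{-n-1}.$$
Convolving with $\mu$ yields $\|\nu*\Lambda_H\|_\infty\lesssim1/L$. Fix the constant $L$ so that this norm is at most $c_2$.

Put $\beta(\xi)=\hat\Lambda(\xi/\sqrt2)-\hat\Lambda(\xi)$ and, for $j\ge0$,
$$K_j=2^{j/2},\qquad R_j=K_j/H,\qquad d_j=(1+\delta R_j)^{-2}.$$
Then $1=\hat\Lambda(H\xi)+\sum_j\beta(\xi/R_j)$. The first term contributes at most $c_2$ to $A$. The $j$th term contributes
$$A_j(y,t)=(2\pi)^{-n}\int e^{iR_jy\cdot\xi}\,\hat\sigma(R_jt\xi)\,\beta(\xi)\,\hat\psi(\delta R_j\xi)\,\hat\nu_j(\xi)\,d\xi.$$
Here $\sigma$ is the uniform probability measure on $S(0,1)$, and $\nu_j(E)=R_j^n\nu(E/R_j)$. The measure $\nu_j$ satisfies (2) with $(K,R)=(K_j,R_j)$.

For $|\xi|\ge1$, the Bessel expansion [14, ch. VIII] reads
$$\hat\sigma(\xi)=\sum_\pm\sum_{l=0}^nc_{\pm,l}\,e^{\pm i|\xi|}|\xi|^{-(n-1)/2-l}+O(|\xi|^{-n-1}).$$
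The multipliers $d_j^{-1}\beta(\xi)\hat\psi(\delta R_j\xi)|\xi|^{-(n-1)/2-l}$ and each of their derivatives are bounded uniformly in $j$ and $\delta$. Let $U_{j,l}$ be the waves of Proposition 1 formed from these multipliers and $\nu_j$. On $Z$,
$$|A_j(y,t)|\le Cd_j\sum_{\pm,l}|U_{j,l}(R_jy,\pm R_jt)|+C/R_j.$$
The last terms sum to $O(H)$, which is at most $c_2$ for small $h$.

Now let $\alpha_j>0$ be any numbers whose sum is at most a sufficiently small constant. If $A\ge3c_2$, then one of the waves above exceeds $\alpha_j/d_j$ in modulus. Hence
$$I(\delta)\lesssim\sum_{j,l}R_j^{-n-1}\bigl|E^{j,l}_{\alpha_j/d_j}\bigr|,\tag{6}$$
where $E^{j,l}_\alpha$ is the level set of $U_{j,l}$.

*4) Summation:* For part i), take $\alpha_j=c\min\{\delta R_j,(\delta R_j)^{-1}\}^{1/4}$ with $c$ small. Proposition 1 i) gives
$$I(\delta)\lesssim\frac{H^n}{\delta}\sum_j\alpha_j^{-2}\,\frac{\delta R_j}{(1+\delta R_j)^4}\lesssim\frac{h^n}{\delta}.$$
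Together with (5), this proves part i).

For parts ii) and iii), let $0<\gamma\le1/20$, with $\gamma=1/20$ if $n\ge4$. Take
$$\alpha_j=\begin{cases}c_\gamma K_j^{-\gamma},&HK_j\le1,\\ c_\gamma(HK_j)^{-\gamma},&HK_j>1,\end{cases}$$
with $c_\gamma$ small. The condition $HK_j\le1$ is equivalent to $K_j^2\le R_j$. In (6), use Proposition 1 ii) or iii) for those $j$, and Proposition 1 i) for the others. This gives
$$I(\delta)\lesssim H^n\sum_jd_j^2K_j^2w_j,$$
where
$$w_j=\begin{cases}K_j^{-3/20},&HK_j\le1,\ n\ge4,\\ H^{-6\gamma},&HK_j\le1,\ n=2,3,\\ (HK_j)^{2\gamma-1},&HK_j>1.\end{cases}$$
In the middle case we took $\eta=\gamma$ and used $K_j\le H^{-1}$ and $R_j\le H^{-2}$.

The $w_j$ do not depend on $\delta$. Their sum is $O(1)$ for $n\ge4$ and $O(H^{-7\gamma})$ for $n=2,3$. Since $\int_0^\infty\delta\,d_j^2\,d\delta\lesssim R_j^{-2}$, integrating (5) gives
$$E[W^2]\lesssim H^n\sum_jK_j^2R_j^{-2}w_j=H^{N+1}\sum_jw_j.$$
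This proves part iii), and taking $7\gamma\le\eta$ proves part ii).

### B. Theorem 2

Choose a point $x_0=t_0e$, with $\|e\|=1$, $t_0>0$, and $t_0\notin\tau\mathbb Z$, in the interior of the ball on which the density is bounded below. By continuity, there is a small $\ell>0$ with two properties: $B(x_0,2\ell)$ lies in that ball, and
$$\langle x,\varphi\rangle\notin\tau\mathbb Z\quad\text{if }\|x-x_0\|\le2\ell\text{ and }\varphi\text{ is within }2\ell\text{ of }\pm e.\tag{7}$$
Call $\varphi_k$ *polar* if it is within $\ell$ of $\pm e$.

*1) Large Cells:* Move each nonpolar vector along its meridian to the nearest position where
$$\langle\varphi_k',e\rangle\in s(\mathbb Z+\tfrac12).$$
The displacement is $O(s)$ because these vectors are bounded away from the poles. Allow each polar vector to be replaced by any unit vector at distance $O(s)$.

Consider the points $p_i=\tau e/(is)$, with $i$ a positive integer, that lie in $B(x_0,\ell)$. Their indices are comparable to $1/s$. There are at least $c/s$ such points, and their spacing is at least $cs$. For a nonpolar vector,
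$$\langle p_i,\varphi_k'\rangle\in(\tau/i)(\mathbb Z+\tfrac12).$$
This number is at distance at least $\tau/(2i)\gtrsim s$ from $\tau\mathbb Z$.

Combining this with (7) for the polar vectors, we find that the quantizer output is constant on each of the disjoint balls $B(p_i,c's)$, for a small constant $c'$. For any fixed estimate $\hat x$,
$$\int_{B(p_i,c's)}\|x-\hat x\|^2dx\gtrsim s^{N+2}.$$
Summing over $i$ gives $\mathrm{MSE}\gtrsim s^{N+1}$.

*2) Tightness:* We use the freedom left in the polar vectors. For a small traceless symmetric matrix $T$, replace each polar $\varphi_k$ by
$$\varphi_k'=\frac{(I_N+T)\varphi_k}{\|(I_N+T)\varphi_k\|},$$
and put $G(T)=M^{-1}\sum_k\varphi_k'(\varphi_k')^*-I_N/N$. The values of $G$ are traceless and symmetric. Its second derivatives are uniformly bounded near zero, and the hypothesis gives $\|G(0)\|\lesssim s$. Differentiation yields
$$\operatorname{tr}\bigl(T\,DG(0)[T]\bigr)=\frac2M\sum_{k\text{ polar}}g_T(\varphi_k),\qquad g_T(\varphi)=\|T\varphi\|^2-\langle T\varphi,\varphi\rangle^2.$$

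On the sphere, $g_T$ is nonnegative and vanishes only at eigenvectors of $T$. If $T\ne0$, these lie in finitely many proper subspaces. By compactness, the maximum of $g_T$ over the cap of radius $\ell/2$ about $e$ is therefore bounded below uniformly for $\|T\|=1$.

These functions are uniformly Lipschitz, so each is at least $c$ on some cap of fixed radius within the polar region. For large $M$, that cap contains at least $ch^{-n}\gtrsim M$ frame vectors. Hence $\operatorname{tr}(T\,DG(0)[T])\gtrsim\|T\|^2$, and $DG(0)^{-1}$ is uniformly bounded.

For small $s$, the map $T\mapsto T-DG(0)^{-1}G(T)$ is thus a contraction of a ball $\|T\|\le Cs$ into itself. At its fixed point $G(T)=0$, so $\Phi'$ is tight.

### C. Corollary 1

Part i) follows by substituting $h\le\kappa M^{-1/n}$ into Theorem 1.

For part ii), start with the equal-area frame of Section II-A2. The map $\varphi\mapsto\varphi\varphi^*$ is Lipschitz and has mean $I_N/N$ on the sphere. Therefore $\|F^*F/M-I_N/N\|\le s$ with $s=CM^{-1/n}$. Theorem 2 produces a tight frame with covering radius $O(M^{-1/n})$ and $\mathrm{MSE}\gtrsim M^{-(N+1)/n}$.

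## Appendix II
## Level Sets of Waves

This appendix proves Proposition 1.

### A. Two Cited Estimates

Call Schwartz functions $G_\theta$ on $\mathbb R^{n+1}$ a *sector family at scale $\rho\ge1$* if they satisfy the following support condition. Each $\hat G_\theta$ is supported within $O(1/\rho)$ of the part of the cone $\{(\xi,|\xi|):1\le|\xi|\le2\}$ that lies over a cap of directions of radius comparable to $\rho^{-1/2}$, and these caps have bounded overlap. Put $G=\sum_\theta G_\theta$. Both estimates below hold for every $\eta>0$.

*Decoupling* ([10, Theorem 1.2], in its usual bounded-overlap form): For $p=2(n+1)/(n-1)$,
$$\|G\|_p^p\lesssim\rho^\eta\Bigl(\sum_\theta\|G_\theta\|_p^2\Bigr)^{p/2}.\tag{8}$$

*Wave envelope estimate* ([11, Theorem 1.3]): For $n=2$,
$$\|G\|_4^4\lesssim\rho^\eta\sum_s\sum_\Theta\sum_T|T|^{-1}\Bigl(\int_T\sum_{\theta\in\Theta}|G_\theta|^2\Bigr)^2.\tag{9}$$
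Here $s$ runs over the dyadic numbers in $[\rho^{-1/2},1]$. For each $s$, the sectors are partitioned into groups $\Theta$ of aperture comparable to $s$. If $\Theta$ has central direction $\omega$, then $T$ runs over a tiling of $\mathbb R^3$ by translates of
$$\{(y,t):\ |y\cdot\omega+t|\le\rho s^2,\ \ |y\cdot\omega^\perp|\le\rho s,\ \ |y\cdot\omega-t|\le\rho\}.$$

### B. Basic Bounds and Part i)

By (2), a box $P$ with sides $\ell_1,\dots,\ell_n$, in any orientation, satisfies
$$|\nu|(P)\lesssim\prod_i\max(\ell_i,K).\tag{10}$$
Let $\nu'$ be the restriction of $\nu$ to any Borel set. For a Schwartz function $g$,
$$\|g*\nu'\|_2^2\le\bigl\||g|*|\nu|\bigr\|_\infty\,\|g\|_1\,|\nu'|(\mathbb R^n).$$
Taking $\hat g=1$ on $B(0,2)$ gives
$$\int_{|\xi|\le2}|\hat\nu'|^2\lesssim K^n|\nu'|(\mathbb R^n).\tag{11}$$
If $n=2$ and $\Pi$ is an $O(1)\times O(s)$ rectangle with $s\le1$, we can take $\hat g=1$ on $\Pi$, with $|g|$ of height $O(s)$ and rapidly decreasing away from a $1\times s^{-1}$ rectangle. Then (10) gives
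$$\int_\Pi|\hat\nu'|^2\lesssim K\max(1,sK)\,|\nu'|(\mathbb R^2).\tag{12}$$

By Plancherel's theorem and (11), $\|U(\cdot,t)\|_2^2\lesssim K^nR$ for every $t$. Integrating over $|t|\le C_0R$ and applying Chebyshev's inequality proves part i). Assume from now on that $K^2\le R$.

We use the angular decomposition of [15]. Let $\theta$ run over a maximal $R^{-1/2}$-separated set of unit vectors in $\mathbb R^n$. Let $\zeta_\theta(\xi)$ be a smooth partition of unity, homogeneous of degree zero and adapted to caps of radius $2R^{-1/2}$ about these vectors. Fix a Schwartz function $\chi$ with $|\chi|\ge1$ on $[-C_0,C_0]$ and $\hat\chi$ supported in $[-1,1]$. Write
$$V=\chi(t/R)\,U=\sum_\theta V_\theta,$$
where $V_\theta$ is obtained by replacing $m$ with $m\zeta_\theta$. This is a sector family at scale $R$.

We have $V_\theta(\cdot,t)=k_{\theta,t}*\nu$, where for every $q$
$$|k_{\theta,t}(v)|\le C_qR^{1-n}D^{-q},\tag{13}$$
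$$D=1+|v\cdot\theta+t|+R^{-1/2}|v-(v\cdot\theta)\theta|+|t|/R.$$
To see this, write the phase as $(v+t\theta)\cdot\xi+t(|\xi|-\theta\cdot\xi)$ and dilate the frequency directions perpendicular to $\theta$ by $R^{1/2}$. The second term of the phase then has derivatives $O(|t|/R)$. Integration by parts gives (13), with $\chi$ absorbing the powers of $1+|t|/R$.

For $R^{-1/2}\le s\le1$, a *grouping at aperture $s$* partitions the $\theta$'s into $O(s^{1-n})$ groups $\Theta$ of diameter $O(s)$, such that each cap of radius $s$ meets $O(1)$ groups. Each group has $O((sR^{1/2})^{n-1})$ members. Put $V_\Theta=\sum_{\theta\in\Theta}V_\theta$.

From (10) and (13), $\|V_\theta\|_\infty\lesssim KR^{-(n-1)/2}$ and $\|k_{\theta,t}\|_1\lesssim R^{-(n-1)/2}$. Hence, for every $t$ and every ball $B\subset\mathbb R^n$ of radius $\rho\ge K$,
$$\|V_\Theta\|_\infty\lesssim Ks^{n-1},\qquad\int_B|V_\Theta(y,t)|\,dy\lesssim\rho^ns^{n-1}.\tag{14}$$
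The second bound uses the fact that every translate of $B$ has $|\nu|$-mass $O(\rho^n)$.

### C. Part ii) for $n=2$

Let $\Theta$ have aperture $s$ and central direction $\omega$. Let $P$ be a rectangle with sides $2Rs^2$ along $\omega$ and $2Rs$ across it. We claim that, for every $t$,
$$\int_P\sum_{\theta\in\Theta}|V_\theta(y,t)|^2dy\lesssim R^{2\eta-1}K^2|P|.\tag{15}$$

Let $P'$ be $P+t\omega$, dilated about its center by $CR^\eta$. If $\theta\in\Theta$ and $D\le R^\eta$ in (13), then
$$v+t\omega=(v+t\theta)+t(\omega-\theta)$$
has components $O(R^{1+\eta}s^2)$ along $\omega$ and $O(R^{1+\eta}s)$ across it. Thus $y\in P$ and $u\notin P'$ imply $D>R^\eta$ at $v=y-u$. By (13), the part of $\nu$ outside $P'$ contributes $O(R^{-100})$ to (15).

For the part inside $P'$, (10) and $Rs\ge K$ give
$$|\nu|(P')\lesssim R^{2\eta}|P|\max\bigl(1,K/(Rs^2)\bigr).$$
By Plancherel's theorem and (12), its contribution is at most a constant times
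$$R^{2\eta-1}|P|\,K\max(1,sK)\max\bigl(1,K/(Rs^2)\bigr).$$
The product of the two maxima is one of $1$, $sK$, $K/(Rs^2)$, and $K^2/(Rs)$. Each is at most $K$, because $R^{-1/2}\le s\le1$ and $K\le R^{1/2}$. This proves (15).

Now apply (9) to $V$. Each box $T$ has time extent $O(R)$, each of its time slices lies in such a rectangle $P$, and $|T|$ is comparable to $R|P|$. Therefore
$$|T|^{-1}\int_T\sum_{\theta\in\Theta}|V_\theta|^2\lesssim R^{2\eta-1}K^2.$$
Also, $\sum_\theta\|V_\theta\|_2^2\lesssim K^2R^2$ by (11). It follows that
$$\|V\|_4^4\lesssim K^4R^{1+3\eta}\log(2R).$$
Since $\eta$ is arbitrary, Chebyshev's inequality gives the result.

### D. Local Estimates and Part ii) for $n=3$

Let $n\ge3$ and $p=2(n+1)/(n-1)$. For $\eta>0$, define
$$\mathcal E(\rho)=\begin{cases}K\rho,&K\le\rho\le R^{1/2},\\ K^n\rho^{1+\eta},&R^{1/2}<\rho\le R.\end{cases}$$

*Lemma 2:* Let $K\le\rho\le R$, and take a grouping at aperture $\rho^{-1/2}$. For every $t$ and every ball $B=B(y_0,\rho)\subset\mathbb R^n$,
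$$\sum_\Theta\int_B|V_\Theta(y,t)|^2dy\lesssim\mathcal E(\rho).$$

*Proof:* Suppose first that $\rho\le R^{1/2}$. Refine the grouping to one at aperture $1/\rho$, with $O(\rho^{n-1})$ groups $\Theta'$. Let $w$ be a fixed Schwartz function, translated and scaled so that $|w|\ge1$ on $B$ and $\hat w$ is supported in $B(0,1/\rho)$.

The functions $wV_{\Theta'}(\cdot,t)$ have boundedly overlapping Fourier supports. So the sum to be estimated is at most $C\sum_{\Theta'}\int|wV_{\Theta'}|^2dy$. Multiplying the two bounds in (14), with $s=1/\rho$, shows that each integral is $O(K\rho^{2-n})$. The sum is therefore $O(K\rho)$.

Now suppose that $\rho>R^{1/2}$. Let $\nu'$ be the restriction of $\nu$ to the annulus
$$\bigl||u-y_0|-|t|\bigr|\le2\rho^{1+\eta}.$$
For $y\in B$ and $u$ outside this annulus, $|y-u+t\theta|\ge\rho^{1+\eta}$, so $D\ge R^{\eta/2}$ in (13). Thus $\nu-\nu'$ contributes $O(R^{-100})$.

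By (2), $|\nu'|(\mathbb R^n)\lesssim\rho^{1+\eta}(R+|t|)^{n-1}$. Here we cover the annulus by balls of radius $K$ if $\rho^{1+\eta}\le R$, and use the total mass otherwise. Plancherel's theorem and (11) bound the contribution of $\nu'$ by
$$CR^{1-n}|\chi(t/R)|^2K^n\rho^{1+\eta}(R+|t|)^{n-1}\lesssim K^n\rho^{1+\eta}.\qquad\square$$

Let $X$ be a maximal 1-separated subset of $E_\alpha$. It is finite, and $|E_\alpha|\lesssim\#X$.

*Lemma 3:* Every ball $B\subset\mathbb R^{n+1}$ of radius $\rho\in[K,R]$ satisfies
$$\#(X\cap B)\lesssim\alpha^{-p}\rho^\eta K^{p-2}\mathcal E(\rho).$$

*Proof:* Choose $w$ as in the previous proof, now on $\mathbb R^{n+1}$, and group at aperture $\rho^{-1/2}$. The functions $G_\Theta=wV_\Theta$ form a sector family at scale $\rho$ with $O(J)$ members, where $J=\rho^{(n-1)/2}$. By (14) and Lemma 2,
$$\|G_\Theta\|_\infty\lesssim K/J,\qquad\sum_\Theta\|G_\Theta\|_2^2\lesssim\rho\,\mathcal E(\rho).$$
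Since $J^{1-p/2}=1/\rho$, (8) and Hölder's inequality give
$$\|wV\|_p^p\lesssim\rho^\eta J^{p/2-1}(K/J)^{p-2}\rho\,\mathcal E(\rho)=\rho^\eta K^{p-2}\mathcal E(\rho).$$

The function $wV$ has Fourier support in a fixed ball, so it is reproduced by convolution with a fixed Schwartz function. Hölder's inequality and the separation of $X$ then give $\sum_{z\in X}|(wV)(z)|^p\lesssim\|wV\|_p^p$. Each point of $X\cap B$ contributes at least $\alpha^p$ to this sum. □

Covering $E_\alpha$ by $O(1)$ balls of radius $R$ gives
$$\#X\lesssim\alpha^{-p}K^{n+p-2}R^{1+2\eta}.\tag{16}$$
When $n=3$ we have $p=4$, and part ii) follows.

### E. Part iii)

Here $p\le10/3$ and $\alpha^{-1}\lesssim K^{1/20}$. Suppose first that $R<K^{5n+10}$. Choose $\eta$, depending only on $n$, so that $R^{2\eta}\le K^{1/3}$. Then (16) gives
$$\#X\lesssim\alpha^{-2}K^{1/15+n+4/3+1/3}R\le\alpha^{-2}K^{n+7/4}R,$$
as required.

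It remains to treat $R\ge K^{5n+10}$. Fix a real, smooth, radial function $\tilde m$ that is compactly supported away from zero and equals one on $1\le|\xi|\le2$. For $z=(y,t)\in X$, put
$$e_z(\xi)=\tilde m(\xi)e^{-i(y\cdot\xi+t|\xi|)}.$$
Let $\Gamma$ be the Gram matrix of these functions in $L^2$. Its operator norm is the best constant in $\sum_z|\langle g,e_z\rangle|^2\le C\|g\|_2^2$. Taking $g=m\hat\nu$ and using (11) gives
$$\alpha^2\,\#X\lesssim\|\Gamma\|K^nR.\tag{17}$$

We show that $\|\Gamma\|\lesssim K^{7/4}$. Following the idea of [12], we treat nearby and distant times separately. Divide the time axis into intervals of length $\rho_0=K^{7/4}$. Write $\Gamma=\Gamma_{\rm near}+\Gamma_{\rm far}$, where $\Gamma_{\rm near}$ keeps the entries whose two times lie in equal or adjacent intervals.

*1) Nearby Times:* If $|t-t'|\le1$, integration by parts gives $|\Gamma_{zz'}|\lesssim(1+|z-z'|)^{-n-2}$. The points of $X$ in a unit time interval therefore have a Gram matrix with bounded row sums, and hence bounded norm.

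Gram norms are subadditive under unions of families, by the characterization above. So each diagonal block of $\Gamma$ has norm $O(\rho_0)$. By the Cauchy–Schwarz inequality, the same holds for each off-diagonal block. Since $\Gamma_{\rm near}$ is block tridiagonal, $\|\Gamma_{\rm near}\|\lesssim\rho_0$.

*2) Distant Times:* The standard dispersive bound is
$$|\Gamma_{zz'}|\lesssim(1+|z-z'|)^{-(n-1)/2}\le(1+|z-z'|)^{-3/2}.$$
It follows from polar coordinates and the decay of $\hat\sigma$ when $|y-y'|\ge|t-t'|/2$, and from integration by parts otherwise.

Apply Lemma 3 with $\eta=1/40$. A ball of radius $\rho\ge K$ contains $O(K^{5/2}\rho^{21/20})$ points of $X$ if $\rho\le R^{1/2}$, and $O(K^{n+3/2}\rho^{21/20})$ points otherwise. For $\rho>R$, the latter bound follows from (16).

Every entry of $\Gamma_{\rm far}$ involves points at distance at least $\rho_0$. Summing over dyadic distances bounds each absolute row sum by a constant times
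$$K^{5/2}\rho_0^{-9/20}+K^{n+3/2}R^{-9/40}\le K^{137/80}+1\le2K^{7/4}.$$
Here we used $K^{n+3/2}\le R^{1/5}$. Because $\Gamma_{\rm far}$ is Hermitian, its norm obeys the same bound.

Thus $\|\Gamma\|\lesssim K^{7/4}$, and (17) completes the proof of Proposition 1.

## References

[1] V. K. Goyal, M. Vetterli, and N. T. Thao, "Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms," *IEEE Trans. Inform. Theory*, vol. 44, pp. 16–31, 1998.

[2] N. T. Thao and M. Vetterli, "Reduction of the MSE in $R$-times oversampled A/D conversion from $O(1/R)$ to $O(1/R^2)$," *IEEE Trans. Signal Processing*, vol. 42, pp. 200–203, 1994.

[3] Z. Cvetković, "Resilience properties of redundant expansions under additive noise and quantization," *IEEE Trans. Inform. Theory*, vol. 49, pp. 644–656, 2003.

[4] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inform. Theory*, vol. 47, pp. 457–464, 2001.

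[5] A. M. Powell, "Mean squared error bounds for the Rangan–Goyal soft thresholding algorithm," *Appl. Comput. Harmon. Anal.*, vol. 29, pp. 251–271, 2010.

[6] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: Random polytopes and coverage processes," *Found. Comput. Math.*, vol. 16, pp. 395–423, 2016.

[7] L. Jacques, "Error decay of (almost) consistent signal estimations from quantized Gaussian random projections," *IEEE Trans. Inform. Theory*, vol. 62, pp. 4696–4709, 2016.

[8] Y. Wang and Z. Xu, "The performance of PCM quantization under tight frame representations," *SIAM J. Math. Anal.*, vol. 44, pp. 2802–2823, 2012.

[9] T. Wolff, "Local smoothing type estimates on $L^p$ for large $p$," *Geom. Funct. Anal.*, vol. 10, pp. 1237–1288, 2000.

[10] J. Bourgain and C. Demeter, "The proof of the $l^2$ decoupling conjecture," *Ann. of Math.*, vol. 182, pp. 351–389, 2015.

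[11] L. Guth, H. Wang, and R. Zhang, "A sharp square function estimate for the cone in $\mathbb R^3$," *Ann. of Math.*, vol. 192, pp. 551–581, 2020.

[12] Y. Heo, F. Nazarov, and A. Seeger, "Radial Fourier multipliers in high dimensions," *Acta Math.*, vol. 206, pp. 55–92, 2011.

[13] G. Gigante and P. Leopardi, "Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces," *Discrete Comput. Geom.*, vol. 57, pp. 419–430, 2017.

[14] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton, NJ: Princeton Univ. Press, 1993.

[15] A. Seeger, C. D. Sogge, and E. M. Stein, "Regularity properties of Fourier integral operators," *Ann. of Math.*, vol. 134, pp. 231–251, 1991.
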